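# A Short Proof of Chi-Square Inference on Time Series Conditional Moment Restrictions with General Sieves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chen, Liao and Wang that the optimally weighted quasi-likelihood ratio statistic on a general nonlinear sieve is asymptotically chi-square. The proof allows beta-mixing data, nonsmooth residuals and irregular functionals, and it treats known functionals and expectation functionals together. It uses one elementary maximal inequality, the expansion of a square, and the Cauchy–Schwarz inequality. We keep the original rate restrictions and state some conditions that the original argument needs but does not list. One of them is a variance identity. We show that it is asymptotically necessary, and that it fails in a first-order autoregression.

## 1 Introduction

Let a stationary time series satisfy
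$$\mathbb E[\rho(Y_{t+1},\alpha_0)\mid\sigma_t(\mathcal X)]=0.\tag{1.1}$$
Here $\rho$ is a real residual, $\sigma_t(\mathcal X)$ is the information at time $t$, and $\alpha_0=(\theta_0,h_0)$ consists of a vector and a function of possibly endogenous variables $W_t$.

Chen, Liao and Wang (2023; CLW below) estimate $\alpha_0$ by minimum distance on a nonlinear sieve, such as a class of neural networks. Their main result, Theorems 5.1 and 5.2, is that the quasi-likelihood ratio (QLR) statistic for a linear functional of $\alpha_0$ tends to $\chi_1^2$, even when the functional cannot be estimated at the root-$n$ rate.

We prove this result without using any of their lemmas. Three changes make the proof short.

1. We compare the criterion only at pairs of sieve points, by expanding a square. No smoothed criterion is needed.
2. Every empirical process bound comes from one inequality for a finite maximum. There is no chaining, entropy integral or preliminary consistency argument.
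3. We never expand the restricted estimator. One trial point bounds the statistic from above and gives the rate of that estimator. Cauchy–Schwarz then gives the same bound from below. This replaces the first-order analysis and the matching of bounds in CLW's Appendix D. A known functional is the case of zero sampling variance.

The statement needs some care. CLW assert a variance identity in their display (4.4). Unless it is read as a hypothesis, their Theorem 5.2 is false, as Section 6.2 shows. We find the limit with or without this identity. Remark 5.1 lists every other addition to their printed assumptions, with the step of their proof that calls for it. All such comments refer to the arXiv version; we have not compared the text of the 2025 journal version.

The closest earlier work is CLW and Chen and Pouzo (2015), who treat known functionals with independent data and linear sieves. Perturbing an estimator along a Riesz representer goes back to Shen (1997), Chen and Shen (1998) and Ai and Chen (2003). Bounding a likelihood ratio by perturbing both optimizers is the method of Murphy and van der Vaart (1997). The corrected moment for expectation functionals is from Ai and Chen (2012). Our maximal inequality combines the symmetrization proof of Nemirovski's inequality (Dümbgen et al., 2010) with interlaced subsamples (as in Modha and Masry, 1996) and the comparison lemma of Eberlein (1984).

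Section 2 describes the estimators. Sections 3, 4 and 5 state the convergence rate, the normal limits and the QLR theorems. Section 6 gives examples and Section 7 concludes. The proofs are in the appendices.

## 2 The model

### 2.1 Sieve learning

An observation is $(Y_{t+1},X_t)$, and it includes $W_t$. The information $\sigma_t(\mathcal X)$ contains $X_t$ and the earlier observations. The conditional moments
$$m(\alpha)=\mathbb E[\rho(Y_{t+1},\alpha)\mid\sigma_t(\mathcal X)],\qquad \Sigma=\mathbb E[\rho(Y_{t+1},\alpha_0)^2\mid\sigma_t(\mathcal X)]$$
are functions of $X_t$. We suppress the data and write $\rho(\alpha)$ and $\rho_0=\rho(\alpha_0)$.

Let $\mathbb E_n$ denote the sample mean, and put $\|f\|_n^2=\mathbb E_nf^2$ and $\|f\|_2^2=\mathbb Ef^2$. In $\mathbb Ef(\alpha)$, a random $\alpha$ is held fixed. The Euclidean norm is $|\cdot|$, and $c,C$ are positive constants. Suprema are assumed measurable.

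The sieve is $\mathcal A_n=\Theta\times\mathcal H_n$, with the norm
$$\|\alpha\|_{\infty,\omega}=|\theta|+\sup_w|h(w)|(1+|w|^2)^{-\omega/2}.$$
A nearest sieve point to $\alpha$ is denoted by $\pi_n\alpha$. Let $\Psi=(\Psi_1,\dots,\Psi_{k_n})'$ be functions of $X_t$, and let $\Pi$ be the sample least squares projection on their span. Given an estimator $\widehat\Sigma$ of $\Sigma$, put
$$Q(\alpha)=\mathbb E[m(\alpha)^2/\Sigma],\qquad Q_n(\alpha)=\mathbb E_n[(\Pi\rho(\alpha))^2/\widehat\Sigma].$$
The estimator $\widehat\alpha=(\widehat\theta,\widehat h)$ minimizes $Q_n(\alpha)+\lambda_nP_{en}(h)$ on $\mathcal A_n$ up to $o_P(n^{-1})$, where $P_{en}$ is a penalty.

### 2.2 Functionals

The target is either a known functional $\phi(\alpha_0)$ or an expectation $\gamma_0=\mathbb El(h_0)$, where $l(h)=l(h(W_t))$ and $l$ is linear. In the second case $g=\mathbb E[l(h_0)\rho_0\mid\sigma_t(\mathcal X)]$ is a function of $X_t$, and we define
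$$\Gamma=g/\Sigma,\qquad \widehat g=\Pi[l(\widehat h)\rho(\widehat\alpha)],\qquad \widehat\Gamma=\widehat g/\widehat\Sigma,$$
$$\phi(\alpha)=\mathbb E[l(h)-\Gamma\rho(\alpha)],\qquad \widehat\phi(\alpha)=\mathbb E_n[l(h)-\widehat\Gamma\rho(\alpha)].$$
Then $\gamma_0=\phi(\alpha_0)$, and its estimator is $\widehat\gamma=\widehat\phi(\widehat\alpha)$.

## 3 Rates of Convergence

Let $\dot m[v]$ be the derivative of $m$ at $\alpha_0$ in direction $v$. The weak inner product is $\langle v_1,v_2\rangle=\mathbb E[\dot m[v_1]\dot m[v_2]/\Sigma]$, with norm $\|\cdot\|$. The heading of each assumption names the corresponding assumptions of CLW.

**Assumption 3.1** (dependence; CLW 3.3). The observations are strictly stationary, with mixing coefficients $\beta(j)\le Ce^{-cj}$.

**Assumption 3.2** (sieves and weights; CLW 3.1, 3.2, 3.5, 3.7, 3.8).

(i) $\Theta$ is compact, and $\mathcal H_n$ is covered by $(Cn/\delta)^{p_n}$ balls of $\|\cdot\|_{\infty,\omega}$-radius $\delta$ for $0<\delta\le1$, where $p_n\ge1$.

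(ii) $Q(\pi_n\alpha_0)\le C\|\pi_n\alpha_0-\alpha_0\|^2$, and $0\le P_{en}\le C$ on $\mathcal H_n$.

(iii) $A=\mathbb E\Psi\Psi'$ has eigenvalues at least $c$, and $\mathbb E_n\Psi\Psi'-A=o_P(1)$ in operator norm. Uniformly on $\mathcal A_n$, the $L^2$ distance from $m(\alpha)$ to the span of $\Psi$ is $O(\varphi_n)$.

(iv) $c\le\Sigma\le C$, and $s_n:=\max_{t\le n}|\widehat\Sigma(X_t)-\Sigma(X_t)|=o_P(1)$.

**Assumption 3.3** (residual; CLW 3.6).

(i) $\mathbb E[\max_j\Psi_j^2\sup_{\mathcal A_n}\rho(\alpha)^2]\le C$.

(ii) For some $\kappa>0$ and all $j\le k_n$, $\alpha_1\in\mathcal A_n$ and $\delta>0$,
$$\mathbb E\Big[(1+\Psi_j^2)\sup_{\alpha\in\mathcal A_n:\ \|\alpha-\alpha_1\|_{\infty,\omega}<\delta}|\rho(\alpha)-\rho(\alpha_1)|^2\Big]\le C\delta^{2\kappa}.$$

Put
$$d_n=\sqrt{p_n\log^2n/n},\qquad \bar\delta_n=\|\pi_n\alpha_0-\alpha_0\|+\sqrt{\lambda_n}+\sqrt{k_n}\,d_n+\varphi_n.$$

**Theorem 3.1.** Under Assumptions 3.1–3.3, $Q(\widehat\alpha)=O_P(\bar\delta_n^2)$.

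## 4 Asymptotic Distributions

### 4.1 Riesz representation

Let $\mathcal A_{osn}=\{\alpha\in\mathcal A_n:Q(\alpha)\le K\bar\delta_n^2\}$. The constant is generic: conditions involving $K$ are imposed for every fixed $K$. CLW also bound $\|\alpha-\alpha_0\|_{\infty,\omega}$ on this set by a multiple of their strong rate $\delta_n$. They deduce that bound from the bound on $Q$, so we omit it from the definition.

Let $\alpha_{0,n}$ be the weak-norm projection of $\alpha_0$ on the closed span of $\mathcal A_n$, and let $\dot\phi$ be the derivative of $\phi$ at $\alpha_0$. As in CLW, $v_n^*\neq0$ is the Riesz representer of $\dot\phi$ on the closed span of $\mathcal A_{osn}-\alpha_{0,n}$. Put
$$\tau_n=\|v_n^*\|,\qquad u_n=v_n^*/\tau_n,\qquad \mathcal C_n=\{\alpha+xu_n/\sqrt n:\alpha\in\mathcal A_{osn},\ |x|\le K\}.$$
We allow $\tau_n\to\infty$, which is the irregular case.

Let $D(\alpha)$ be the derivative of $m$ at $\alpha$ in direction $u_n$, and let $D=D(\alpha_0)$. Thus $\mathbb E[D^2/\Sigma]=1$.

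### 4.2 Known functionals

The sequence $e_n$ below is CLW's $\delta_n^\eta$. We write $a_n=\sqrt{k_n}\,d_ne_n$.

**Assumption 4.1** (functional; CLW 4.1). $\phi(\alpha)-\phi(\alpha_0)=\dot\phi[\alpha-\alpha_0]$ with $\dot\phi$ linear, and $\sqrt n\,\dot\phi[\alpha_{0,n}-\alpha_0]=o(\tau_n)$.

**Assumption 4.2** (local smoothness; CLW 3.7, 4.2).

(i) $\mathbb E[|\rho_0|^{2+\zeta}(1+|D|^{2+\zeta})]\le C$ for some $\zeta>0$. Both $D$ and $D/\Sigma$ are within $O(\varphi_n)$ of the span of $\Psi$ in $L^2$.

(ii) $\mathbb E[(1+\max_j\Psi_j^2)\sup_{\mathcal C_n}(\rho(\alpha)-\rho_0)^2]=O(e_n^2)$.

(iii) $m$ is twice differentiable along $u_n$, and the supremum over $\mathcal C_n$ of the $\|\cdot\|_n$-norm of this second derivative is $O_P(1)$. Moreover,
$$k_n\sup_{\mathcal A_{osn}}\|D(\alpha)-D\|_n^2=o_P(1),\qquad \sup_{\mathcal A_{osn}}\|m(\alpha)-\dot m[\alpha-\alpha_0]\|_2=o(n^{-1/2}).$$

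(iv) $\sup_{\mathcal A_{osn}}\big|\mathbb E_n[\Sigma^{-1}\,\Pi m(\alpha)\cdot\Pi(D(\alpha)-D)]\big|=o_P(n^{-1/2})$.

**Assumption 4.3** (rates; CLW 4.3, 4.4).

(i) $\lambda_n\sup_{\mathcal A_{osn}}|P_{en}(h)-P_{en}(h_0)|=o(n^{-1})$.

(ii) $\sup_{\mathcal C_n}\|m(\pi_n\alpha)-m(\alpha)\|_n=O_P(\mu_n)$.

(iii) $(\varphi_n+s_n)\bar\delta_n=o_P(n^{-1/2})$ and $(a_n+\mu_n)\bar\delta_n=o(n^{-1})$.

**Theorem 4.1.** Under Assumptions 3.1–4.3, $\sqrt n\,[\phi(\widehat\alpha)-\phi(\alpha_0)]/\tau_n\to^d\mathcal N(0,1)$.

### 4.3 Expectation functionals

Put $\mathcal W_t=l(h_0)-\Gamma\rho_0$ and $\mathcal Z_t=\tau_n\rho_0D/\Sigma$, both evaluated at observation $t$. Define
$$\Sigma_2=\frac1n\operatorname{Var}\Big(\sum_{t=1}^n\mathcal W_t\Big),\qquad \sigma^2=\frac1n\operatorname{Var}\Big(\sum_{t=1}^n(\mathcal W_t-\mathcal Z_t)\Big).$$

**Assumption 4.4** (CLW 3.7, 3.8, 4.5–4.7).

(i) $\Gamma$ and the functions $l(h)$, $h\in\mathcal H_n$, are uniformly bounded. The function $g$ is within $O(\varphi_n)$ of the span of $\Psi$ in $L^2$.

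(ii) $\mathbb E\sup_{\mathcal A_{osn}}|l(h)-l(h_0)|^2=O(e_n^2)$. For $h_1\in\mathcal H_n$ and $0<\delta\le1$,
$$\mathbb E\sup_{h\in\mathcal H_n:\ \|h-h_1\|_{\infty,\omega}<\delta}|l(h)-l(h_1)|\le C\delta.$$

(iii) $\sigma^2\ge c$, and both $\sqrt{k_n}\,e_ns_n$ and $\mathbb E_n[g(\widehat\Sigma^{-1}-\Sigma^{-1})\rho_0]$ are $o_P(n^{-1/2})$.

**Theorem 4.2.** Under Assumptions 3.1–4.4, $\sqrt n\,(\widehat\gamma-\gamma_0)/\sigma\to^d\mathcal N(0,1)$.

## 5 Quasi-Likelihood Ratio Inference

The null hypothesis is $H_0:\phi(\alpha_0)=\phi_0$.

### 5.1 Known functionals

Let $\mathcal A_n^R=\{\alpha\in\mathcal A_n:\phi(\alpha)=\phi_0\}$, with nearest point map $\pi_n^R$. Let $\widehat\alpha^R$ minimize the penalized criterion on $\mathcal A_n^R$ up to $o_P(n^{-1})$. The statistic is
$$S_n=n[Q_n(\widehat\alpha^R)-Q_n(\widehat\alpha)].$$

**Assumption 5.1** (CLW 5.1(i)). $\sup_{\alpha\in\mathcal C_n:\ \phi(\alpha)=\phi_0}\|m(\pi_n^R\alpha)-m(\alpha)\|_n=O_P(\mu_n)$.

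**Theorem 5.1.** Under $H_0$ and Assumptions 3.1–4.3 and 5.1, $S_n\to^d\chi_1^2$.

### 5.2 Expectation functionals

Given an estimator $\widehat\Sigma_2$ of $\Sigma_2$, let
$$L_n(\alpha,\gamma)=Q_n(\alpha)+(\widehat\phi(\alpha)-\gamma)^2/\widehat\Sigma_2.$$
Now $\widehat\alpha^R$ minimizes $L_n(\alpha,\phi_0)+\lambda_nP_{en}(h)$ on $\mathcal A_n$ up to $o_P(n^{-1})$. The statistic is
$$\widetilde S_n=n[L_n(\widehat\alpha^R,\phi_0)-L_n(\widehat\alpha,\widehat\gamma)].$$

**Assumption 5.2** (CLW 5.1(ii) and Theorem 5.2). $\widehat\Sigma_2/\Sigma_2\to^P1$, $\Sigma_2\ge c$, and $\sup_{\mathcal C_n}|\phi(\pi_n\alpha)-\phi(\alpha)|=o(n^{-1/2})$.

**Theorem 5.2.** Under $H_0$ and Assumptions 3.1–4.4 and 5.2,
$$\widetilde S_n=\frac{n(\widehat\gamma-\gamma_0)^2}{\Sigma_2+\tau_n^2}+o_P(1).$$
Hence $\widetilde S_n\to^d\chi_1^2$ if and only if $\sigma^2/(\Sigma_2+\tau_n^2)\to1$. In particular, this holds under CLW's identity (4.4), which reads $\sigma^2=\Sigma_2+\tau_n^2$.

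**Remark 5.1** (comparison of hypotheses). Three of our conditions are restated consequences of CLW's.

- The last bound in 4.2(iii) follows from their 4.2(iii) by Taylor's formula.
- The continuity of $l$ follows from its linearity and their 3.8(ii).
- The rates in 4.4(iii) follow from their 4.6 and 4.7, since $\sigma^2\ge c$ and $\bar\delta_n\ge\sqrt{k_n/n}$.

Besides the variance identity, we add the following to their printed statements.

(a) *Continuity of $\rho$.* They print 3.3(ii) for $\rho-m$, which is weaker. Their proof also needs equicontinuity of sample averages of $m(\alpha)$, and asserts it without a supporting condition at the end of Lemma C.2. Imposing 3.3(ii) on $\rho$ lets us prove what is needed.

(b) *Assumption 4.2(iv).* This term is discarded in Step 3 of the proof of their Proposition C.1, where a lemma about $D$ is applied to $D(\alpha)$. Section 6.1 shows that (a) and (b) cost nothing in their applications.

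(c) *The last two parts of Assumption 5.2.* Their Theorem 5.2 rests on their Lemma D.2. That lemma assumes a stronger bound on $\phi(\pi_n\alpha)-\phi(\alpha)$, and its proof uses $\widehat\Sigma_2^{-1}=O_P(1)$.

(d) *Two readings.* We apply their 3.7(i) at $\alpha_0$, as they do in proving Proposition C.1. In their 5.1(i) we put the null constraint on the shifted point, as they do in Lemma D.1(iii).

## 6 Examples

### 6.1 The three models of CLW

In the reinforcement learning and NPIV models, $\rho$ is affine in $h$. Thus $D(\alpha)=D$ and Assumption 4.2(iv) is trivial. Their weighted moment conditions give Assumption 3.3(ii) with $\kappa=1$.

In the NPQIV model, CLW's Appendix E verifies 3.3(ii) for $\rho$ itself. Their Lipschitz condition on the error density and their moment bounds give $\sup_{\mathcal A_{osn}}\|D(\alpha)-D\|_n=O_P(\delta_n)$. Here $e_n=\delta_n^{1/2}$. By Cauchy–Schwarz and (C.1) below, the term in 4.2(iv) is $O_P(\bar\delta_ne_n)=o_P(n^{-1/2})$.

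In any model, 4.2(iv) can be omitted if $Q(\pi_n\alpha_0)=O(k_n/n)$; see Remark D.1.

### 6.2 An autoregression

The covariance of $\mathcal W_s$ and $\mathcal Z_t$ vanishes for $s<t$ by (1.1), and for $s=t$ by the choice of $\Gamma$. Therefore
$$\sigma^2=\Sigma_2+\tau_n^2-\frac2n\sum_{s>t}\operatorname{Cov}(\mathcal W_s,\mathcal Z_t).$$
The last sum is zero for independent observations. It need not be negligible when residuals affect future regressors.

Let $y_{t+1}=y_t/2+U_{t+1}$ be stationary, with $U_t$ independent and uniform, of mean zero and variance one. This series is bounded and geometrically beta-mixing (Mokkadem, 1988). Take $X_t=W_t=y_t$, $\rho(h)=y_{t+1}-h(y_t)$ and $l(h)=h$. On the support of $y_t$, use
$$\mathcal H_n=\{a+by:|a|,|b|\le1\},\qquad \Psi=(1,y)'.$$
Set $\widehat\Sigma=\Sigma=1$, $\widehat\Sigma_2=\Sigma_2$, $P_{en}=0$, $\lambda_n=1/n$ and $p_n=\lceil\log n\rceil$.

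The true function is interior to the sieve, so all approximation errors vanish. The rates $\bar\delta_n$, $\delta_n$ and $e_n$ are of order $d_n$, and $d_n^3=o(n^{-1})$. All our assumptions hold, as do the numbered assumptions of CLW's Theorem 5.2.

Here $\Gamma=0$, $v_n^*=1$, $\mathcal W_t=y_t/2$ and $\mathcal Z_t=-U_{t+1}$. Thus $\mathcal W_t-\mathcal Z_t=y_{t+1}$. Since $y_t$ has long-run variance $4$,
$$\sigma^2\to4,\qquad \Sigma_2\to1,\qquad \tau_n=1.$$
Theorems 4.2 and 5.2 give $\widetilde S_n\to^d2\chi_1^2$. A nominal 5% test has limiting size about 17%.

## 7 Conclusion

Along the Riesz direction, the criterion is asymptotically a parabola. Both QLR statistics therefore reduce to minimizing a quadratic in one variable, whatever the sieve. For expectation functionals the limit is chi-square exactly when the long-run covariance of the two sources of error is negligible relative to their variances.

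## Appendix A. Stochastic equicontinuity for mixing observations

We use two published facts about dependent data.

**Comparison** (Eberlein, 1984). The joint law of $r$ stationary observations spaced $q$ apart is within $(r-1)\beta(q)$, in total variation, of the law of $r$ independent copies.

**Central limit theorem** (Ekström, 2014; see also Neumann, 2013). Under Assumption 3.1, let $f_n$ be centered functions of one observation. If $\sup_n\mathbb E|f_n|^{2+\zeta}<\infty$ for some $\zeta>0$ and $\operatorname{Var}(\sqrt n\,\mathbb E_nf_n)=1$, then $\sqrt n\,\mathbb E_nf_n\to^d\mathcal N(0,1)$.

**Lemma A.1.** Let Assumption 3.1 hold. Let a class $\mathcal F_n$ have envelope $F$ with $\|F\|_2\le b_n$. Suppose it is a union of $N$ subclasses, each with $\mathbb E[\sup f-\inf f]\le1/n$, where $\log(4N)=O(p_n\log n)$. Then
$$\sup_{f\in\mathcal F_n}|(\mathbb E_n-\mathbb E)f|=O_P(b_nd_n+n^{-1}).$$

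*Proof.* At a cost of $1/n$, replace $\mathcal F_n$ by the $2N$ suprema and infima of its subclasses. Choose $q=O(\log n)$ with $n\beta(q)\to0$. Split $\{1,\dots,n\}$ into the residue classes $I_1,\dots,I_q$ modulo $q$, and put
$$M_i=\max_f\Big|\sum_{t\in I_i}(f_t-\mathbb Ef)\Big|.$$
If the observations in $I_i$ were independent, symmetrization and the sub-Gaussian bound for a finite maximum would give
$$\mathbb EM_i\le2\,\mathbb E\Big(2\log(4N)\sum_{t\in I_i}F_t^2\Big)^{1/2}\le2b_n\sqrt{2|I_i|\log(4N)}.$$
Apply the comparison to the bounded variables $\min(M_i/z,1)$. For $z>0$,
$$P\Big(\sum_iM_i>z\Big)\le\sum_i\mathbb E\min(M_i/z,1)\le n\beta(q)+\frac{2b_n}{z}\sqrt{2nq\log(4N)}.$$
The square root is $O(nd_n)$. Take $z$ to be a large multiple of $nb_nd_n$. ∎

Let $f(\alpha)$ be $\rho(\alpha)$, $m(\alpha)$ or $\rho(\alpha)/\Sigma$. The covering hypothesis holds for $\{\Psi_jf(\alpha)\}$, with $j\le k_n$ and $\alpha$ in any subset of $\mathcal A_n$.

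To see this, cut the subset into pieces of diameter less than $n^{-C}$, with $C$ large, and treat each $j$ separately. Assumption 3.3(ii) bounds the oscillations, using conditional Jensen in the case of $m$. Assumption 3.2(i) bounds the number of pieces. Finally $k_n\le n$, because the sample Gram matrix is invertible with probability tending to one. Subtracting $\Psi_jf(\alpha_0)$ does not change the oscillations.

## Appendix B. Proof of Theorem 3.1

Call a sequence of random points $\alpha\in\mathcal A_n$ **local** if $Q(\alpha)=O_P(\bar\delta_n^2)$. Bounds that hold uniformly on $\mathcal A_{osn}$ for every $K$ apply to local points.

**Lemma B.1.** For random $\alpha\in\mathcal A_n$, the following are equivalent:

- $\alpha$ is local;
- $Q_n(\alpha)=O_P(\bar\delta_n^2)$;
- $\|\Pi m(\alpha)\|_n=O_P(\bar\delta_n)$.

They imply $\|\Pi(\rho(\alpha)/\Sigma)\|_n=O_P(\bar\delta_n)$.

*Proof.* By Assumption 3.2(iii), uniformly in $f$,
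$$\|\Pi f\|_n=(1+o_P(1))\,|A^{-1/2}\mathbb E_n\Psi f|.\tag{B.1}$$
For the three choices of $f(\alpha)$ above, Lemma A.1 and Assumption 3.3(i) let us replace $\mathbb E_n$ by $\mathbb E$ at a uniform cost $O_P(\sqrt{k_n}d_n)$.

For $\rho(\alpha)$ and $m(\alpha)$, the result is the norm of the $L^2$ projection of $m(\alpha)$ on the span of $\Psi$. This is $\|m(\alpha)\|_2+O(\varphi_n)$. For $\rho(\alpha)/\Sigma$, the result is at most $C\|m(\alpha)\|_2$. The claims follow because $\Sigma$ and $\widehat\Sigma$ are bounded above and below with probability tending to one. ∎

The point $\pi_n\alpha_0$ is local by Assumption 3.2(ii). Hence
$$Q_n(\widehat\alpha)\le Q_n(\pi_n\alpha_0)+C\lambda_n+o_P(n^{-1})=O_P(\bar\delta_n^2),$$
so $\widehat\alpha$ is local. This proves Theorem 3.1. ∎

## Appendix C. Proofs for Section 4

### C.1 Preliminary bounds

Since $\bar\delta_n\ge\sqrt{k_n}d_n\ge\sqrt{k_n/n}$, Assumption 4.3(iii) gives
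$$\varphi_n+s_n+e_n=o_P(1),\qquad a_n+\mu_n+\sqrt{k_n}\,e_n\bar\delta_n=o(n^{-1/2}).\tag{C.1}$$

Put $w=D/\Sigma$. For $f=D$, $w$ or (under Assumption 4.4) $g$, let $\tilde f=\Psi'b_f$ be its $L^2$ projection. Then $|b_f|=O(1)$, and $\|f-\tilde f\|_n=O_P(\varphi_n)$ by Markov's inequality. Consequently
$$\mathbb E_n[D^2/\Sigma]=b_D'(\mathbb E_n\Psi\Psi')b_w+o_P(1)=b_D'Ab_w+o_P(1)=1+o_P(1).\tag{C.2}$$

For local $\alpha$ and $x=O_P(1)$, Taylor's formula gives
$$\|m(\alpha+xu_n/\sqrt n)-m(\alpha)-xD(\alpha)/\sqrt n\|_n=O_P(n^{-1}).\tag{C.3}$$
Take $\alpha=\pi_n\alpha_0$ and $x=1$. Both values of $m$ have norm $O_P(e_n)$, by Assumption 4.2(ii) and Jensen's inequality. By (C.2) and Assumption 4.2(iii), $\|D(\alpha)\|_n$ stays away from zero. Thus $n^{-1/2}=O(e_n)$, and (C.1) then gives $\bar\delta_n\to0$.

Martingale differences are uncorrelated. With (B.1), this gives, for any nonrandom function $r$ of $X_t$,
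$$\mathbb E_n[r\rho_0]=O_P(\|r\|_2/\sqrt n),\qquad \|\Pi\rho_0\|_n=O_P(\sqrt{k_n/n}).\tag{C.4}$$
Here $\mathbb E[\max_j\Psi_j^2\rho_0^2]\le C$ by Assumptions 3.3(i) and 4.2(ii).

For local $\alpha$, Lemma A.1 with $b_n=O(e_n)$ gives
$$|(\mathbb E_n-\mathbb E)\Psi(\rho(\alpha)-\rho_0)|+|(\mathbb E_n-\mathbb E)\Psi m(\alpha)|=O_P(a_n).\tag{C.5}$$
The two population means coincide. Subtracting and using (B.1), we obtain
$$\|\Pi(\rho(\alpha)-\rho_0-m(\alpha))\|_n=O_P(a_n).\tag{C.6}$$

### C.2 Moving between sieve points

Define
$$Z_n=\sqrt n\,\mathbb E_n[w\rho_0],\qquad T(\alpha)=Z_n+\sqrt n\,\langle u_n,\alpha-\alpha_0\rangle.$$

**Proposition C.1.** Let $\alpha$ be local and $x=O_P(1)$. Suppose $\alpha'\in\mathcal A_n$ satisfies $\|m(\alpha')-m(\alpha+xu_n/\sqrt n)\|_n=O_P(\mu_n)$. Then $\alpha'$ is local, and
$$n[Q_n(\alpha')-Q_n(\alpha)]=2xT(\alpha)+x^2+o_P(1).$$

*Proof.* **Step 1: expand the square.** By (C.1) and (C.3), $\|m(\alpha')-m(\alpha)\|_n=O_P(n^{-1/2})$. So $\alpha'$ is local by Lemma B.1. Applying (C.6) at both points gives
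$$\Pi\rho(\alpha')=\Pi\rho(\alpha)+x\,\Pi D(\alpha)/\sqrt n+R,$$
where $\|R\|_n=O_P(a_n+\mu_n+n^{-1})=o_P(1/(n\bar\delta_n))$. The other two terms on the right have norm $O_P(\bar\delta_n)$. Therefore
$$n[Q_n(\alpha')-Q_n(\alpha)]=2x\sqrt n\,\mathbb E_n\frac{\Pi\rho(\alpha)\cdot\Pi D(\alpha)}{\widehat\Sigma}+x^2\,\mathbb E_n\frac{(\Pi D(\alpha))^2}{\widehat\Sigma}+o_P(1).$$

**Step 2: identify the coefficients.** We may replace $\widehat\Sigma$ by $\Sigma$, since $\sqrt n\,\bar\delta_ns_n=o_P(1)$.

We may also replace $D(\alpha)$ by $D$. In the second average this follows from Assumption 4.2(iii). In the first, (C.4) and (C.6) give $\|\Pi\rho(\alpha)-\Pi m(\alpha)\|_n=O_P(\sqrt{k_n/n})$. The change is therefore $o_P(n^{-1/2})$ by Assumption 4.2(iii) and (iv).

Now $\|\Pi D-D\|_n\le\|\tilde D-D\|_n=O_P(\varphi_n)$. So the second average is $1+o_P(1)$ by (C.2). In the first, replace $(\Pi D)/\Sigma$ by $\tilde w$, at a cost $O_P(\varphi_n\bar\delta_n)$. Since $\Pi\tilde w=\tilde w$, what remains is
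$$\begin{aligned}\mathbb E_n[\tilde w\rho(\alpha)]&=\mathbb E_n[\tilde w\rho_0]+\mathbb E[\tilde w\,m(\alpha)]+O_P(a_n)\\&=\mathbb E_n[w\rho_0]+\mathbb E[w\,m(\alpha)]+O_P(a_n+\varphi_n\bar\delta_n)\\&=T(\alpha)/\sqrt n+o_P(n^{-1/2}).\end{aligned}$$
The first line uses (C.5). The second uses (C.4) and Cauchy–Schwarz. The third uses the last bound in Assumption 4.2(iii). ∎

### C.3 Proof of Theorem 4.1

Let $\alpha$ be local and $x=O_P(1)$. Proposition C.1 applies to $\alpha'=\pi_n(\alpha+xu_n/\sqrt n)$. The penalty terms at local points differ by $o_P(n^{-1})$, so $Q_n(\widehat\alpha)\le Q_n(\alpha')+o_P(n^{-1})$. Hence
$$n[Q_n(\alpha)-Q_n(\widehat\alpha)]\ge-2xT(\alpha)-x^2-o_P(1).\tag{C.7}$$
Take $\alpha=\widehat\alpha$, and let $x$ be $-T(\widehat\alpha)$ truncated to $[-1,1]$. Then $0\ge x^2-o_P(1)$, so
$$T(\widehat\alpha)=o_P(1).\tag{C.8}$$

Since $\langle v_n^*,\alpha_{0,n}-\alpha_0\rangle=0$, Assumption 4.1 gives, for local $\alpha$,
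$$\sqrt n\,[\phi(\alpha)-\phi(\alpha_0)]=\tau_n[T(\alpha)-Z_n+o_P(1)].\tag{C.9}$$
Finally, $Z_n$ has variance one and tends to $\mathcal N(0,1)$ by the central limit theorem. The result follows from (C.8) and (C.9). ∎

### C.4 Proof of Theorem 4.2

**Lemma C.2.** For local $\alpha$,
$$\widehat\phi(\alpha)-\phi(\alpha)=(\mathbb E_n-\mathbb E)\mathcal W+o_P(n^{-1/2}).$$

*Proof.* The class $\{l(h)-l(h_0)-\Gamma(\rho(\alpha)-\rho_0):\alpha\in\mathcal A_{osn}\}$ satisfies Lemma A.1 with $b_n=O(e_n)$, by the same covering as before. As $e_nd_n\le a_n=o(n^{-1/2})$, it remains to show that $\mathbb E_n[(\widehat\Gamma-\Gamma)\rho(\alpha)]=o_P(n^{-1/2})$.

The function $l(h_0)$ is bounded, being an $L^2$ limit of the $l(\pi_nh_0)$. Write
$$\widehat g-\tilde g=\Pi[l(\widehat h)(\rho(\widehat\alpha)-\rho_0)]+\Pi[(l(\widehat h)-l(h_0))\rho_0]+\Pi[l(h_0)\rho_0-g]+\Pi[g-\tilde g].$$
The first and last terms have norms $O_P(e_n)$ and $O_P(\varphi_n)$, because $\Pi$ is a contraction. The second has norm $O_P(\sqrt{k_n}e_n)$, by (B.1) and Cauchy–Schwarz in each coordinate. The third has norm $O_P(\sqrt{k_n/n})$, as in (C.4). Thus
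$$\|\widehat g-\tilde g\|_n+\|\widehat g-g\|_n=O_P(c_n),\qquad c_n=\sqrt{k_n}e_n+\varphi_n.$$

Now use the identity
$$\widehat\Gamma-\Gamma=\frac{\widehat g-\tilde g}{\Sigma}+(\widehat g-g)(\widehat\Sigma^{-1}-\Sigma^{-1})+\frac{\tilde g-g}{\Sigma}+g(\widehat\Sigma^{-1}-\Sigma^{-1}),$$
and average each term against $\rho(\alpha)$.

- The first gives $O_P(c_n\bar\delta_n)$ by Lemma B.1, since $\widehat g-\tilde g$ lies in the span of $\Psi$.
- The second gives $O_P(c_ns_n)$.
- In the last two, replacing $\rho(\alpha)$ by $\rho_0$ costs $O_P((\varphi_n+s_n)e_n)$. They are then $o_P(n^{-1/2})$, by (C.4) and Assumption 4.4(iii) respectively.

Since $\varphi_n\le\bar\delta_n$, all these bounds are $o_P(n^{-1/2})$ by (C.1) and Assumptions 4.3(iii) and 4.4(iii). ∎

Lemma C.2, (C.8) and (C.9) give
$$\sqrt n\,(\widehat\gamma-\gamma_0)=\sqrt n\,\mathbb E_n[\mathcal W-\gamma_0-\mathcal Z]+o_P(1+\tau_n).$$
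Geometric mixing and the $2+\zeta$ moment make the autocovariances of $\mathcal W_t$ summable, so $\Sigma_2=O(1)$. Since $\sigma\ge\tau_n-\sqrt{\Sigma_2}$ and $\sigma^2\ge c$, we have $1+\tau_n=O(\sigma)$. The central limit theorem applied to $(\mathcal W-\gamma_0-\mathcal Z)/\sigma$ proves Theorem 4.2. ∎

## Appendix D. Proofs for Section 5

We prove Theorems 5.1 and 5.2 together.

- For a known functional, put $H(\alpha)=\sqrt n(\phi(\alpha)-\phi_0)$ and $V=0$.
- For an expectation functional, put $H(\alpha)=\sqrt n(\widehat\phi(\alpha)-\phi_0)$ and $V=\widehat\Sigma_2$.

Define
$$J(\alpha)=n[Q_n(\alpha)-Q_n(\widehat\alpha)]+H(\alpha)^2/V,$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. In both cases $\widehat\alpha^R$ minimizes $J+n\lambda_nP_{en}$ on $\mathcal A_n$ up to $o_P(1)$, and the statistic is $J(\widehat\alpha^R)$.

Write $\widehat H=H(\widehat\alpha)$ and $\widehat\sigma^2=\tau_n^2+V$. Theorems 4.1 and 4.2 give $\widehat H/\widehat\sigma=O_P(1)$, using $\sigma^2\le2(\Sigma_2+\tau_n^2)$ in the second case. For local $\alpha$, Lemma C.2, (C.8) and (C.9) give
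$$H(\alpha)-\widehat H=\sqrt n\,[\phi(\alpha)-\phi(\widehat\alpha)]+\sqrt V\,o_P(1)=\tau_nT(\alpha)+\widehat\sigma\,o_P(1).\tag{D.1}$$

**Step 1: upper bound.** Let $x=-\tau_n\widehat H/\widehat\sigma^2=O_P(1)$ and $\alpha^*=\widehat\alpha+xu_n/\sqrt n$. Then $\sqrt n[\phi(\alpha^*)-\phi(\widehat\alpha)]=\tau_nx$.

For a known functional, $\phi(\alpha^*)=\phi_0$, and we take $\alpha'=\pi_n^R\alpha^*$. For an expectation functional, we take $\alpha'=\pi_n\alpha^*$. Proposition C.1 applies in both cases, so $\alpha'$ is local. By (D.1), and Assumption 5.2 in the second case,
$$H(\alpha')=\widehat H+\tau_nx+\sqrt V\,o_P(1)=V\widehat H/\widehat\sigma^2+\sqrt V\,o_P(1).$$
Proposition C.1 and (C.8) now give
$$J(\alpha')=x^2+V\widehat H^2/\widehat\sigma^4+o_P(1)=\widehat H^2/\widehat\sigma^2+o_P(1).$$

Compare $\widehat\alpha^R$ with $\alpha'$. Since the penalty is bounded, $Q_n(\widehat\alpha^R)=O_P(\bar\delta_n^2)$, so $\widehat\alpha^R$ is local. The penalty terms then cancel by Assumption 4.3(i), and
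$$J(\widehat\alpha^R)\le\widehat H^2/\widehat\sigma^2+o_P(1).$$

**Step 2: lower bound.** Put $T^R=T(\widehat\alpha^R)$ and $H^R=H(\widehat\alpha^R)$. Inequality (C.7) with $x=-\operatorname{sgn}T^R$ gives $2|T^R|\le J(\widehat\alpha^R)+1+o_P(1)$. Thus $T^R=O_P(1)$, and we may use (C.7) with $x=-T^R$. By Cauchy–Schwarz and then (D.1),
$$J(\widehat\alpha^R)\ge(T^R)^2+\frac{(H^R)^2}{V}-o_P(1)\ge\frac{(H^R-\tau_nT^R)^2}{\tau_n^2+V}-o_P(1)=\frac{\widehat H^2}{\widehat\sigma^2}-o_P(1).$$
When $V=0$ we have $H^R=0$, and the middle step is an equality.

The statistic therefore equals $\widehat H^2/\widehat\sigma^2+o_P(1)$. Theorem 5.1 follows from Theorem 4.1.

The expansion in Theorem 5.2 follows from $\widehat\Sigma_2/\Sigma_2\to^P1$. The ratio $\sigma^2/(\Sigma_2+\tau_n^2)$ lies in $[0,2]$. Along any subsequence on which it tends to $\vartheta$, Theorem 4.2 gives $\widetilde S_n\to^d\vartheta\chi_1^2$. This proves the stated equivalence. ∎

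**Remark D.1.** Assumption 4.2(iv) was needed only at $\widehat\alpha$ and, in Step 2, at $\widehat\alpha^R$. Suppose $Q(\pi_n\alpha_0)=O(k_n/n)$. Then (C.4), (C.6) and Assumption 4.3(i) give $Q_n(\widehat\alpha)=O_P(k_n/n)$, and hence $\|\Pi m(\widehat\alpha)\|_n=O_P(\sqrt{k_n/n})$. Cauchy–Schwarz and Assumption 4.2(iii) yield the required bound at $\widehat\alpha$. Step 1 then gives $Q_n(\widehat\alpha^R)=O_P(k_n/n)$, and the same argument applies at $\widehat\alpha^R$. So 4.2(iv) can be omitted in this case.
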